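\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{thmtools,thm-restate}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\declaretheorem{theorem}
\declaretheorem{lemma}
\declaretheorem{assumption}

\newcommand{\distr}{\mathcal{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\textnormal{\textsc{Opt}}}
\newcommand{\rew}{\textnormal{\textsc{Rew}}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Regret Bound for Parity-Regularized Pacing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Pacing mechanisms} spread an advertiser's budget over a long sequence of auctions. Celli, Colini-Baldeschi, Kroer, and Sodomka showed that pacing by dual mirror descent can also steer impressions toward a target mix of users, with regret $O(T^{1/2})$ on i.i.d.\ inputs. We give a short, self-contained proof of their theorem. We cut the run at the first purchase that the budget cannot cover, and handle the non-separable part of the objective with one application of Jensen's inequality. No biconjugates, supergradients, averaged multipliers, or martingales are needed. The algorithm and hypotheses are unchanged, every $\ell_p$ geometry is covered, and each constant is at least as good as the original one.
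\end{abstract}

\section{Introduction}

Advertisers on Internet platforms buy impressions one auction at a time, under a budget that applies to a whole campaign. Platforms reconcile the two time scales by \emph{pacing}: bids are discounted by a multiplier that responds to the rate of spending. Many advertisers also care about the composition of the audience they reach. This depends on all their purchases together, so their objective is no longer a sum of per-auction rewards.

\citet{celli2021parity} model such preferences with the \emph{parity ray regularizer}. Their main theorem bounds the regret of a dual mirror descent algorithm for the resulting problem. Their proof follows \citet{balseiro2020best,balseiro2020regularized}, whose analysis is the simplest earlier one that we know.\footnote{Appendix~\ref{sec:related} discusses earlier work and identifies the ideas we borrow.} It introduces the conjugates of the reward and the regularizer, and uses convexity to compare the algorithm with the dual function at an averaged multiplier. It then obtains a comparator for mirror descent from the Fenchel--Moreau theorem, bounds the norm of that comparator, and estimates the complementary slackness terms left over after the budget is depleted.

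\paragraph{Our contributions}
We replace this chain of arguments by one deterministic inequality (Lemma~\ref{lem:path}). Besides that inequality, we use only weak duality and the telescoping sum of mirror descent, both proved here. Three observations do the work.
\begin{itemize}
\item We cut the run at the first \emph{refused} purchase. That item costs more than all later purchases together, so their prices need no further analysis.
\item We apply Jensen's inequality to the \emph{targets} of the algorithm up to the cut, followed by its \emph{actual impressions} after the cut. The later rounds then cancel from the discrepancy between targets and impressions. The comparator is simply a vector attaining the norm of this discrepancy.
\item In the upper bound on the benchmark, we set the multipliers to zero after the cut. Expectations can then be taken one round at a time.
\end{itemize}
As a by-product, the additive term of the bound improves from $(\bar v-\underline r+2L)\bar p/\rho$ to $(\bar v+L)\min\{1,\bar p/\rho\}$, in the notation below.

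\section{Problem description}

A bidder with budget $T\rho$, where $\rho>0$, takes part in $T$ auctions. The input of round $t$ consists of a value $v_t$, a price $p_t$, and a category vector $\bm c_t\in\Delta^m$.\footnote{Vectors are bold. We write $\Delta^m$ (resp., $\Delta^m_+$) for the nonnegative vectors in $\mathbb R^m$ whose entries sum to one (resp., to at most one).} Inputs are drawn i.i.d.\ from an unknown distribution $\distr$. The bidder chooses $x_t\in\X_t$, pays $p_tx_t$, and earns $f_t(x_t)=(v_t-p_t)x_t$. The set $\X_t\subseteq[0,1]$ is closed, contains $0$, and depends only on the current input.

\begin{assumption}\label{as:inputs}
Every input satisfies $0\le v_t\le\bar v$ and $0\le p_t\le\bar p$.
\end{assumption}

Given a regularizer $R$, the objective and the hindsight benchmark are
\[
F(\bm x)=\sum_{t=1}^T f_t(x_t)+TR\Bigl(\frac1T\sum_{t=1}^T\bm c_tx_t\Bigr),
\qquad
\opt(\distr)=\E\Bigl[\max\Bigl\{F(\bm x):x_t\in\X_t,\ \sum_{t=1}^Tp_tx_t\le T\rho\Bigr\}\Bigr].
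\]

\section{Parity ray regularizer}

The regret bound of \cite{celli2021parity} assumes the following about $R$, and so do we.

\begin{assumption}\label{as:reg}
The function $R:\Delta_+^m\to[\underline r,0]$ is concave and $L$-Lipschitz for some $\ell_q$ norm, $1\le q\le\infty$. We denote this norm by $\|\cdot\|$ and its dual by $\|\cdot\|_*$.
\end{assumption}

The parity ray regularizer with target $\bm\pi\in\Delta^m$ is $R(\bm y)=-\min_{\gamma\in[0,1]}D(\gamma\bm\pi;\bm y)$, where $D$ is jointly convex, takes values in $[0,-\underline r]$, and is $L$-Lipschitz in its second argument. It satisfies Assumption~\ref{as:reg}, since minimizing over $\gamma$ preserves convexity, the bounds, and the Lipschitz constant.

\section{Online allocation algorithm}

We recall Algorithm~1 of \cite{celli2021parity}. It maintains multipliers $\bm d_t=(\mu_t,\bm\lambda_t)$ in $\dom=\mathbb R_{\ge0}\times\mathbb R^m$ and a remaining budget $B_t$, starting from any $\bm d_1\in\dom$ and $B_1=T\rho$. Its parameters are a step size $\eta>0$ and a reference function $\psi:\dom\to\mathbb R$, differentiable at the iterates, with Bregman divergence $B_\psi(\bm u,\bm d)=\psi(\bm u)-\psi(\bm d)-\langle\nabla\psi(\bm d),\bm u-\bm d\rangle$.

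\begin{description}
\item[Primal decision] Choose a \emph{proposal} and a \emph{target},
\begin{equation}\label{eq:primal}
\hat x_t\in\argmax_{x\in\X_t}\bigl\{f_t(x)-\mu_tp_tx-\langle\bm\lambda_t,\bm c_tx\rangle\bigr\},
\qquad
\bar{\bm x}_t\in\argmax_{\bm y\in\Delta^m_+}\bigl\{R(\bm y)+\langle\bm\lambda_t,\bm y\rangle\bigr\}.
\end{equation}
If $p_t\hat x_t\le B_t$, play $x_t=\hat x_t$. Otherwise the proposal is \emph{refused} and $x_t=0$. Set $B_{t+1}=B_t-p_tx_t$.

\item[Dual update] With $\bm g_t=(\rho-p_t\hat x_t,\ \bar{\bm x}_t-\bm c_t\hat x_t)$, set
\begin{equation}\label{eq:dual}
\bm d_{t+1}=\argmin_{\bm d\in\dom}\bigl\{\eta\langle\bm g_t,\bm d\rangle+B_\psi(\bm d,\bm d_t)\bigr\}.
\end{equation}
\end{description}

\begin{assumption}\label{as:psi}
The function $\psi$ is $\sigma$-strongly convex for some $\ell_p$ norm, $1\le p\le\infty$, so that $B_\psi(\bm u,\bm d)\ge\frac\sigma2\|\bm u-\bm d\|_p^2$.
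\end{assumption}

From now on $\bm x$ is the allocation of the algorithm, and $\rew(\distr)=\E[F(\bm x)]$.\footnote{In \cite{celli2021parity} the set of inputs is finite. Our proof applies to any $\distr$ if ties are broken measurably. All the random variables involved are bounded, because \eqref{eq:dual} gives $\|\bm d_{t+1}-\bm d_t\|_p\le2\eta\|\bm g_t\|_1/\sigma$.}

\subsection{Regret bound}

If some proposal is refused, let $\tau$ be the first such round and put $\delta=1$. Otherwise put $\tau=T$ and $\delta=0$. For $t\le\tau$, cap the proposed payment at the remaining budget:
\[
s_t=\min\{p_t\hat x_t,B_t\},\qquad \bm h_t=(\rho-s_t,\ \bar{\bm x}_t-\bm c_t\hat x_t).
\]
Then $\bm h_t=\bm g_t$ for $t<\tau$, and
\begin{equation}\label{eq:spend}
\sum_{t=1}^\tau s_t\le T\rho,\quad\text{with equality if }\delta=1.
\end{equation}
We compare both the benchmark and the algorithm with
\[
W=\sum_{t=1}^\tau\bigl(f_t(\hat x_t)+R(\bar{\bm x}_t)\bigr)+(T-\tau)\bar v .
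\]
Assumptions~\ref{as:inputs}--\ref{as:psi} are in force throughout, and all proofs are in Appendix~\ref{sec:proofs}. The first comparison is a form of weak duality. It is the only step that uses randomness.

\begin{restatable}{lemma}{lemOpt}\label{lem:opt}
$\opt(\distr)\le\E\bigl[W+\sum_{t=1}^\tau\langle\bm h_t,\bm d_t\rangle\bigr]$.
\end{restatable}

The second comparison is the core of the proof. It bounds the same expression, with the moving multipliers replaced by a single point of
\[
\U=\bigl\{(\mu,\bm\lambda):0\le\mu\le(\bar v-\underline r)/\rho,\ \|\bm\lambda\|_*\le L\bigr\}.
\]

\begin{restatable}{lemma}{lemPath}\label{lem:path}
For every input sequence there is $\bm u\in\U$ such that
$W+\sum_{t=1}^\tau\langle\bm h_t,\bm u\rangle\le F(\bm x)+\delta(\bar v+L)$.
\end{restatable}

Mirror descent pays for this replacement. Let
\[
G=\max\{\rho+\bar p,2\},\qquad C_2=2\sup_{\bm u\in\U}B_\psi(\bm u,\bm d_1).
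\]
The constant $C_2$ is finite, since $B_\psi(\cdot,\bm d_1)$ is convex and $\U$ lies in a box contained in $\dom$.

\begin{restatable}{lemma}{lemOmd}\label{lem:omd}
For every input sequence and every $\bm u\in\U$, we have
$\sum_{t=1}^\tau\langle\bm h_t,\bm d_t-\bm u\rangle\le G^2\eta T/\sigma+C_2/\eta$.
\end{restatable}

Adding the three inequalities gives the theorem.

\begin{restatable}{theorem}{thmMain}\label{thm:main}
Let $C_1=(\bar v+L)\min\{1,\bar p/\rho\}$. Under Assumptions~\ref{as:inputs}--\ref{as:psi}, for all $T\ge1$, $\eta>0$, and $\bm d_1\in\dom$,
\[
\opt(\distr)-\rew(\distr)\le C_1+\frac{G^2\eta}{\sigma}\,T+\frac{C_2}{\eta}.
\]
In particular, a step size of order $T^{-1/2}$ gives regret $O(T^{1/2})$.
\end{restatable}

\paragraph{Comparison with the original statement}
Theorem~\ref{thm:main} implies Theorem~2 of \cite{celli2021parity}. The constant $G$ is the same, and our $C_1$ is at most their $(\bar v-\underline r+2L)\bar p/\rho$. As printed, their $C_2$ is a supremum over all $\mu\ge0$, and is therefore infinite. Their proof indicates the intended range, namely $\mu\le(\bar v-\underline r+2L)/\rho$ and $\|\bm\lambda\|_\infty\le L$. That range contains $\U$, so the intended finite bound follows too.

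The argument also covers two points that the original proof passes over. The algorithm may keep buying after the cut, possibly at negative utility. Moreover, $\psi$ may couple $\mu$ with $\bm\lambda$, in which case the mirror descent bound does not apply to each block separately.

\appendix

\section{Related works}\label{sec:related}

\citet{agrawal2015fast} use online learning to choose multipliers for allocation problems with concave objectives, which they linearize by Fenchel duality. For general concave objectives their constraints are soft. The two analyses with hard budgets that are closest to ours, apart from \cite{celli2021parity}, are the following.
\begin{itemize}
\item \citet{balseiro2020best} treat separable, nonnegative rewards. They stop when a resource is nearly exhausted, apply the optional stopping theorem, and pass to the averaged multiplier by convexity of the dual function. We owe to them the plan of combining weak duality with mirror descent against a comparator chosen in hindsight. Our budget comparator, which is either zero or a reward bound divided by $\rho$, is also theirs.
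\item \citet{balseiro2020regularized} extend that analysis to concave regularizers, and their extended version allows general reference functions. They work with the conjugate of the regularizer and the set on which it is finite. Lemma~\ref{lem:path} takes the place of this treatment of the regularizer.
\end{itemize}
Conjugates also underlie the analysis of fairness penalties by \citet{molina2023trading}. Recent work on related models \cite{chiefari2026general,yang2026privacy} continues to follow the outline of \cite{balseiro2020best}.

Our remaining tools are classical. Applying Jensen's inequality to auxiliary targets is standard in Lyapunov optimization; see \citet{neely2010universal}. Ending the analysis at the first budget violation is familiar from algorithms that halt there, as in \citet{badanidiyuru2018bandits}. The independence argument in Lemma~\ref{lem:opt} is the one behind Wald's identity, and the telescoping sum in Lemma~\ref{lem:omd} is that of \citet{beck2003mirror}. What we add is the accounting in Lemma~\ref{lem:path}, for an algorithm that keeps buying after a refusal, and the computation that preserves the constant $G^2$ when $p>2$.

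\section{Omitted proofs}\label{sec:proofs}

\lemOpt*
\begin{proof}[Proof of Lemma~\ref{lem:opt}]
For $\bm d=(\mu,\bm\lambda)\in\dom$, let
\[
\phi_t(\bm d)=\max_{x\in\X_t,\ \bm y\in\Delta^m_+}\bigl\{f_t(x)+R(\bm y)+\mu(\rho-p_tx)+\langle\bm\lambda,\bm y-\bm c_tx\rangle\bigr\}.
\]
Let $\bm x^*$ be optimal in hindsight. Substituting $x=x_t^*$ and $\bm y=\frac1T\sum_{k=1}^T\bm c_kx_k^*$ and summing over $t$ gives $\sum_{t=1}^T\phi_t(\bm d)\ge F(\bm x^*)$. The inputs are identically distributed, so $\E[\phi_t(\bm d)]\ge\opt(\distr)/T$ for each fixed $\bm d$. By independence, this remains true when $\bm d$ is determined by the rounds before $t$.

Take $\bm d=\bm d_t$ if no proposal was refused before round $t$, that is, if $t\le\tau$. Take $\bm d=\bm 0$ otherwise. In the first case, \eqref{eq:primal} and $s_t\le p_t\hat x_t$ give $\phi_t(\bm d_t)\le f_t(\hat x_t)+R(\bar{\bm x}_t)+\langle\bm h_t,\bm d_t\rangle$. In the second, $\phi_t(\bm 0)\le\bar v$. Summing over $t=1,\dots,T$ proves the claim.
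\end{proof}

\lemPath*
\begin{proof}[Proof of Lemma~\ref{lem:path}]
We construct $\bm u=(\mu,\bm\lambda)$ and add three estimates.

\textbf{Utility.} The proposals up to $\tau$ cost at least as much as all actual purchases: the two coincide if $\delta=0$, and the proposals exceed the budget if $\delta=1$. The only one of these proposals not bought is the refused one, whose value is at most $\bar v$. Hence
\begin{equation}\label{eq:utility}
\sum_{t=1}^\tau f_t(\hat x_t)\le\sum_{t=1}^Tf_t(x_t)+\delta\bar v.
\end{equation}

\textbf{Regularizer.} Let $\bm e=\sum_{t=1}^\tau(\bar{\bm x}_t-\bm c_t\hat x_t)$, and choose $\bm\lambda$ with $\|\bm\lambda\|_*\le L$ and $\langle\bm\lambda,\bm e\rangle=-L\|\bm e\|$. Put $\bm y_t=\bar{\bm x}_t$ for $t\le\tau$ and $\bm y_t=\bm c_tx_t$ for $t>\tau$. Then $\sum_{t=1}^T(\bm y_t-\bm c_tx_t)=\bm e+\delta\bm c_\tau\hat x_\tau$, which has norm at most $\|\bm e\|+\delta$. By $R\ge\underline r$, Jensen's inequality, and the Lipschitz property,
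\begin{equation}\label{eq:jensen}
\sum_{t=1}^\tau R(\bar{\bm x}_t)+(T-\tau)\underline r
\le TR\Bigl(\frac1T\sum_{t=1}^T\bm y_t\Bigr)
\le TR\Bigl(\frac1T\sum_{t=1}^T\bm c_tx_t\Bigr)-\langle\bm\lambda,\bm e\rangle+\delta L.
\end{equation}

\textbf{Budget.} Choose $\mu=\delta(\bar v-\underline r)/\rho$. Then
\begin{equation}\label{eq:budget}
\mu\sum_{t=1}^\tau(\rho-s_t)+(T-\tau)(\bar v-\underline r)=0,
\end{equation}
by \eqref{eq:spend} if $\delta=1$, and because both terms vanish if $\delta=0$.

The sum of \eqref{eq:utility}, \eqref{eq:jensen}, and \eqref{eq:budget} is the claim.
\end{proof}

\lemOmd*
\begin{proof}[Proof of Lemma~\ref{lem:omd}]
Put $\bm w_t=\bm d_t$ for $t\le\tau$, and $\bm w_{\tau+1}=\bm u$. For $t<\tau$, the optimality condition of \eqref{eq:dual} is $\langle\eta\bm h_t+\nabla\psi(\bm w_{t+1})-\nabla\psi(\bm w_t),\bm u-\bm w_{t+1}\rangle\ge0$. Equivalently,
\[
\eta\langle\bm h_t,\bm w_{t+1}-\bm u\rangle\le B_\psi(\bm u,\bm w_t)-B_\psi(\bm u,\bm w_{t+1})-B_\psi(\bm w_{t+1},\bm w_t).
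\]
This also holds for $t=\tau$, where both sides vanish (reading $B_\psi(\bm u,\bm u)=0$). Summing and using strong convexity, we obtain
\[
\sum_{t=1}^\tau\langle\bm h_t,\bm d_t-\bm u\rangle\le\frac{C_2}{2\eta}+S,
\qquad
S=\sum_{t=1}^\tau\Bigl(\langle\bm h_t,\bm w_t-\bm w_{t+1}\rangle-\frac{\sigma}{2\eta}\|\bm w_t-\bm w_{t+1}\|_p^2\Bigr).
\]
Note that $|\rho-s_t|\le G$ and $\|\bar{\bm x}_t-\bm c_t\hat x_t\|_1\le2\le G$. If $p\le2$, then $\|\cdot\|_p\ge\|\cdot\|_2$, so each term of $S$ is at most $\frac{\eta}{2\sigma}\|\bm h_t\|_2^2\le G^2\eta/\sigma$, and we are done.

\textbf{The constant for $p>2$.} Since $\|\cdot\|_p\ge\|\cdot\|_\infty$, each term of $S$ is at most $\frac\eta{2\sigma}\|\bm h_t\|_1^2$. This already proves the lemma with $2G^2$ in place of $G^2$, and the rest of the proof serves only to remove that factor of two.

Let $b=\min\{\rho,\bar p/2\}$ and $a=\rho-b\in[0,G]$. Subtract $a$ from the first coordinate of every $\bm h_t$. The change in $S$ telescopes, and the first coordinate of $\bm u$ is nonnegative, so $S$ drops by at most
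\[
a\mu_1\le\frac{\sigma\mu_1^2}{2\eta}+\frac{\eta a^2}{2\sigma}\le\frac{B_\psi(\bm0,\bm d_1)}{\eta}+\frac{\eta a^2}{2\sigma}.
\]
Since $\bm 0\in\U$, applying the $\ell_1$ estimate to the shifted vectors gives
\[
S\le\frac{C_2}{2\eta}+\frac{\eta}{2\sigma}\Bigl[a^2+\sum_{t=1}^\tau\bigl(G+|s_t-b|\bigr)^2\Bigr].
\]
Using $s_t^2\le\bar ps_t$, then \eqref{eq:spend}, the identity $(\bar p-2b)(\rho-b)=0$, and $(3b-\bar p)^2\ge0$, we find
\[
\frac1T\sum_{t=1}^\tau(s_t-b)^2\le b^2+(\bar p-2b)\rho=b(\bar p-b)\le\frac{(b+\bar p)^2}{8}\le\frac{(G-a)^2}{8}.
\]
By the Euclidean triangle inequality, the bracket is therefore at most $T\bigl[a^2+(G+(G-a)/\sqrt8)^2\bigr]$. This is convex in $a$, and is at most $2G^2T$ both at $a=0$ and at $a=G$. Hence $S\le C_2/(2\eta)+G^2\eta T/\sigma$, as required.
\end{proof}

\thmMain*
\begin{proof}[Proof of Theorem~\ref{thm:main}]
On each input sequence, apply Lemma~\ref{lem:omd} to the point $\bm u$ given by Lemma~\ref{lem:path}. This yields
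\[
W+\sum_{t=1}^\tau\langle\bm h_t,\bm d_t\rangle\le F(\bm x)+\delta(\bar v+L)+\frac{G^2\eta}{\sigma}\,T+\frac{C_2}{\eta}.
\]
No proposal is refused when $\bar p\le\rho$, so $\delta\le\min\{1,\bar p/\rho\}$. Taking expectations and applying Lemma~\ref{lem:opt} completes the proof.
\end{proof}

\end{document}
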